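# Learning Factored Block MDPs with an Unknown Grouping of the Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in Factored Block MDPs. The latent state has $M$ factors, each with at most $S$ values and $L$ parents, and each factor emits its own block of the observed coordinates. The learner does not know the blocks, the parent graph, the decoders or the emissions. The existing guarantee for this model treats binary factors and needs both a margin condition and a reachability condition. We show that a realizable class of representations is enough. For binary factors and fixed $L$, our algorithm finds a near-optimal policy from $M^{L+O(1)}$ episodes, up to a fixed polynomial in the remaining parameters, and $\Omega(M^L)$ episodes are necessary. For general $S$ and fixed $L$, the sample complexity is $M^{\Theta(\log S)}$. Thus no polynomial bound exists even for $L=1$, although the problem is polynomial when the blocks are known. The analysis adapts the Kronecker-feature one-step-back argument that Ni et al. (2022) developed for factored Markov games. Our main new step shows that a wrong grouping which passes certain resampling tests interacts with the true factors only through polynomials of logarithmic degree.

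## 1 Introduction

Many control problems involve several objects seen through one high-dimensional sensor. Each object has few relevant states and interacts with few others, but the joint state space is exponentially large. The agent is not told which sensor coordinates belong to which object.

Theory handles the two difficulties well in isolation. Factored MDPs allow exponentially many states if the factors are observed. Block MDPs allow rich observations if the latent space is small. Misra et al. (2021) combined them in the *Factored Block MDP*. Their algorithm, FactoRL, first recovers the grouping of the observed coordinates, called atoms, and then decodes each group. Its guarantee needs a *margin*, meaning that each atom is informative about its factor on its own, and it scales with the inverse of a *reachability* parameter. The margin is zero if a factor is encoded by the agreement of two random pixels, and reachability can be exponentially small. This raises a basic question:

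> *Is a realizable class of representations enough to learn a Factored Block MDP, and what does it cost not to know the grouping?*

We answer both parts.

1. We give an algorithm, SPLICE, that needs no margin, no reachability and no model of the emissions. It uses $(MK^2)^{Lb}\cdot\mathrm{poly}(M,K,A,H,\log|\Phi|)/\varepsilon^4$ episodes up to logarithms. Here $A$ is the number of actions, $H$ the horizon, $\Phi$ the representation class, $K\le S^L$ the number of parent contexts of a factor, and $b=\min\{S-1,\lfloor\log_2K\rfloor\}$. In the binary setting of Misra et al., $b=1$.
2. We prove a lower bound of order $M^{L\lfloor\log_2S\rfloor}$. This determines the exponent of $M$ up to an additive absolute constant when $S=2$ or $S=K$, and up to a further factor $L$ in general.
3. If the blocks are known, the same algorithm works with $b=1$ for every $S$. The super-polynomial cost is therefore caused by the unknown grouping alone.

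### 1.1 Related Works

**Factored MDPs.** Efficient learning with a known graph goes back to Kearns and Koller (1999); see also Osband and Van Roy (2014). Strehl et al. (2007) and Rosenberg and Mansour (2021) treat an unknown graph. The witness-rank bound of Sun et al. (2019) also covers factored MDPs. All these results take the factors as observed.

**Rich observations.** Guarantees for Block MDPs and low-rank MDPs scale with the number of latent states or the rank (Du et al., 2019; Agarwal et al., 2020; Zhang et al., 2022; Mhammedi et al., 2023). Here these can equal $S^M$, as can the pushforward coverability of Amortila et al. (2024). The closest result is that of Misra et al. (2021). Their bound is polynomial in $M^L$, the inverse margin and the inverse reachability. In return for these assumptions, FactoRL recovers the latent structure, is efficient given regression and planning oracles, and depends only logarithmically on the number of atoms. To our knowledge, learnability without them was open even for binary factors.

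**One-step-back arguments.** Agarwal et al. (2020) and Uehara et al. (2022) control an error at one step through the features of the preceding step. Ni et al. (2022) localized this argument for factored games: an error involving a few agents is controlled by the Kronecker product of their features. This is our starting point. They assume known blocks, a known graph and a model class. In our problem a single block of a wrong candidate can meet all $M$ true blocks, so their product would have exponential dimension.

**Other ingredients.** We use R-max planning (Brafman and Tennenholtz, 2002), weighted halving (Littlestone and Warmuth, 1994), and discriminators built from competing hypotheses (Sun et al., 2019). Pitis et al. (2020) recombine parts of different transitions for data augmentation. Logarithmic-degree arguments related to Lemma D.1 appear in Chen and Moitra (2019).

## 2 Problem Settings

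An observation $x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ consists of $m$ atoms from arbitrary measurable spaces. We write $x[B]$ for the atoms in $B\subseteq[m]$. An episode starts at $x_1\sim d_1$, where $d_1$ is arbitrary and unknown. At step $h\in[H]$ the learner picks one of $A$ actions, receives $r_h(x_h,a_h)\in[0,1]$, and observes $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$.

The functions $r_h$ are known and need not be factored. An unknown binary reward that depends on $L$ factors can be modelled as one more factor.

### 2.1 Factored Block MDPs

Fix $M\ge2$, $L\ge1$ and $2\le S\le K$.

**Definition 2.1 (Representation).** A representation $\phi$ consists of:

- a partition of $[m]$ into possibly empty blocks $B^\phi_1,\dots,B^\phi_M$;
- parent sets $Z_i^\phi\subseteq[M]$ of size at most $L$;
- context maps $u_i^\phi:\mathcal X\to[K]$, where $u_i^\phi$ depends only on the blocks indexed by $Z_i^\phi$.

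**Definition 2.2 (Factored dynamics).** The MDP is factored under $\phi^\star$ if
$$P_h(\cdot\mid x,a)=\bigotimes_{i=1}^M q_{h,i}\big(\cdot\mid u_i^{\phi^\star}(x),a\big),$$
where $q_{h,i}(\cdot\mid u,a)$ is a law on block $B_i^{\phi^\star}$. For each $(h,i,a)$, these $K$ laws must be mixtures of $S$ common laws.

In a *Factored Block MDP*, block $i$ has a decoder $\psi_i$ with at most $S$ values, and $z_i=\psi_i(x[B_i])$. The next values $z_i'$ are drawn independently given $(z[Z_i],a)$. Each block is then emitted independently from a law that is determined by $z_i'$ and supported on $\psi_i^{-1}(z_i')$. This satisfies Definition 2.2 with $u_i(x)=z[Z_i]$ and $K=S^L$. A smaller $K$ is allowed when several parent configurations have the same effect.

**Learning Objective.** The learner is given a finite class $\Phi$ containing $\phi^\star$, and knows nothing more about the laws $q_{h,i}$. Let $v^\pi$ be the expected return of $\pi$, and let $v^\star=\sup_\pi v^\pi$. The learner is $(\varepsilon,\delta)$-PAC if its output satisfies $v^{\hat\pi}\ge v^\star-\varepsilon$ with probability at least $1-\delta$.

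For example, suppose every possible block has at most $|\Psi|$ candidate decoders. Allowing all partitions and all graphs gives
$$\log|\Phi|\le m\log M+ML\log(M+1)+M\log|\Psi|.$$

## 3 Algorithm Description

Each candidate representation runs its own optimistic planner. In every round we collect data from a mixture of the candidates' policies and use it to test all candidates.

**Algorithm 1 (SPLICE).** Set $\Phi_1=\Phi$ and $\hat v=-\infty$, with all slots empty. For $t=1,\dots,T$, stopping early if $\Phi_t=\emptyset$:

1. **Plan.** Compute $V^\phi$ and $\pi^\phi$ for every $\phi\in\Phi_t$ by (1). Let $\omega(\phi)\propto2^{e(\phi)}$ on $\Phi_t$, where $e(\phi)$ counts the empty slots of $\phi$.
2. **Collect.** For each $h$, gather $n$ independent triples $\mathcal D_h=\{(x_k,a_k,x_k')\}$. For each triple, draw $\phi\sim\omega$, follow $\pi^\phi$ until step $h$, take a uniform action, and record that transition.
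3. **Evaluate.** Draw $\ell$ candidates from $\omega$ and estimate the return of each one's policy from $n_0$ episodes. Whenever an estimate exceeds $\hat v$, store it and its policy as $(\hat v,\hat\pi)$. Draw $n_0$ initial observations and let $\tilde v^\phi$ be the average of $V_1^\phi$ over them.
4. **Test.** Let $\Phi_{t+1}$ consist of those $\phi\in\Phi_t$ that pass (T1)–(T3) and have $\tilde v^\phi>\hat v+\varepsilon/4$.
5. **Fill.** For every $\phi\in\Phi_t$, fill each empty slot whose bin is heavy, using the first $n_0$ samples of that bin.

Return $\hat\pi$. The terms used above are defined next.

### 3.1 Representation Learning

Fix a round and a step $h$. The *bin* $(j,w,a)$ of $\phi$ is the set of pairs $(x,a)$ with $u_j^\phi(x)=w$. A *cell* of two candidates is the intersection of one bin of each, with the same action. Let $n(E)$ count the samples of $\mathcal D_h$ with $(x_k,a_k)\in E$, and write $k\in E$ for these samples. A bin or cell is *heavy* if $n(E)\ge n_0$, and *light* otherwise.

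Let $\hat q^\phi_{j,w,a}$ be the empirical law of $x_k'[B_j^\phi]$ over the bin $(j,w,a)$. The *spliced kernel* takes each block from an independently chosen sample with the right context:
$$\hat P^\phi_h(\cdot\mid x,a)=\bigotimes_j\hat q^\phi_{j,u_j^\phi(x),a}.$$

The *pieces* of a pair $(\phi,\phi')$ are the sets $B_i^{\phi'}\cap B_j^\phi$. Let $\mathcal F_h(\phi,\phi')$ consist of $V^\phi_{h+1}/H$, $V^{\phi'}_{h+1}/H$ and all indicators $\mathbf 1\{u_i^{\phi'}(\cdot)=u,\ u_j^\phi(\cdot)=w\}$.

A *discriminator* is obtained from a member of $\mathcal F_h(\phi,\phi')$ by freezing some pieces, possibly none. Each frozen piece $W$ is set to $x_k'[W]$, with its own index $k\in[n]$. The union of the other pieces is the *free set*. Cells and discriminators are symmetric in the pair.

A candidate $\phi$ passes if the following hold for all $h$ and all $\phi'\in\Phi_t$.

- **(T1) Splicing.** For every cell $E$ and discriminator $g$ of the pair,
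$$\Big|\sum_{k\in E}\big(g(x_k')-\hat P_h^\phi g(x_k,a_k)\big)\Big|\le\beta\sqrt{n(E)}.$$
- **(T2) Rank.** Fix any $(j,a)$. For each heavy bin $(j,w,a)$, form the vector $(\hat q^\phi_{j,w,a}(g))_g$, indexed by the discriminators with free set inside $B_j^\phi$. These vectors lie within sup-distance $\eta$ of one affine space of dimension at most $S-1$.
- **(T3) Agreement.** With $\tilde P_h^\phi$ defined below, $|(\tilde P^\phi_h-\hat P^\phi_h)V^\phi_{h+1}(x,a)|\le2H\eta$ whenever the $M$ slots of $(x,a)$ are filled and its $M$ bins are heavy.

### 3.2 Planning

Each candidate has one *slot* for every $(h,j,w,a)$. A filled slot permanently stores $n_0$ blocks $x_k'[B_j^\phi]$ from the corresponding bin. If the $M$ slots $(h,j,u_j^\phi(x),a)$ are filled, let $\tilde P_h^\phi(\cdot\mid x,a)$ be the product of their empirical laws. Starting from $V_{H+1}^\phi=0$, set
$$Q_h^\phi(x,a)=r_h(x,a)+\begin{cases}\tilde P_h^\phi V_{h+1}^\phi(x,a)&\text{if these slots are filled,}\\ H-h&\text{otherwise.}\end{cases}\tag{1}$$
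Let $V_h^\phi=\max_aQ_h^\phi\in[0,H-h+1]$, and let $\pi^\phi$ be greedy.

## 4 Theoretical Results

Let $b=\min\{S-1,\lfloor\log_2K\rfloor\}$. If all members of $\Phi$ have the same blocks, let $b=1$ instead.

**Theorem 4.1 (PAC guarantee of Algorithm 1).** Suppose the MDP is factored under some $\phi^\star\in\Phi$, and let $\varepsilon,\delta\in(0,1)$. With the parameters of Appendix A, SPLICE is $(\varepsilon,\delta)$-PAC and uses
$$\tilde O\left((MK^2)^{Lb}\cdot\frac{M^{13}K^8A^5H^9\,(HM^2KA+\log|\Phi|)^2}{\varepsilon^4}\right)$$
episodes. Here $\tilde O$ hides powers of the logarithms of $1/\delta$ and of the displayed expression.

The observation space enters only through $\log|\Phi|$. For binary factors the leading term is $4^{L^2}M^L$. Hence, for fixed $L$, the model of Misra et al. is polynomially learnable from realizability alone.

**Theorem 4.2 (Lower bound).** Let $\kappa=L\lfloor\log_2S\rfloor$ and $M>\kappa$. There is a family of Factored Block MDPs with deterministic transitions and emissions, at most $S$ contexts per factor, $H=\kappa+2$ and $A\le2M$. It is realized by a class with $\log|\Phi|\le\kappa\log(2M)$. Every $(1/8,1/3)$-PAC learner for this family needs at least
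$$\frac12\binom{M-1}{\kappa}-1$$
episodes.

For $S=2$ this is the familiar cost of searching for a parent set. The factor $\log_2S$ comes from the grouping. Taking $L=1$ and $M=S+1$ gives a lower bound $S^{\Omega(\log S)}$, although every problem parameter is $O(S)$.

Substituting into the two theorems gives the following.

**Corollary 4.3 (Exponent of $M$).** Fix $S,K,L$, and consider problems with $A,H,\log|\Phi|\le2M$. Let $\theta$ be the infimum of the exponents for which $O(M^\theta)$ episodes suffice for $(1/8,1/3)$-PAC learning. Then
$$L\lfloor\log_2S\rfloor\ \le\ \theta\ \le\ L\min\{S-1,\lfloor\log_2K\rfloor\}+35.$$
In particular, $\theta=L+O(1)$ if $S=2$, and $\theta=L\lfloor\log_2K\rfloor+O(1)$ if $S=K$. For Factored Block MDPs with fixed $L$, $\theta=\Theta(\log S)$.

When $\Phi$ contains all partitions, Theorem 4.1 is polynomial in $m$, whereas FactoRL is logarithmic in $m$. Without a margin, polynomial dependence cannot be avoided.

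**Proposition 4.4.** There are binary Factored Block MDPs with $M=3$, $L=1$, $A=H=2$ and $m+1$ atoms, in which every decoder is known to be the parity of its block, that require at least $m-3$ episodes for $(1/8,1/3)$-PAC learning.

**Remark 4.5 (Proof idea).** Call $(x,a)$ *covered* if it lies only in heavy cells of $(\phi,\phi^\star)$. A candidate that passes the tests predicts correctly at covered pairs. To bound the probability of leaving these pairs, we go one step back. There the law of each candidate block is determined by one of $K$ contexts, and $K$ points of a product set can be separated by polynomials of degree $\log_2K$. So Kronecker products of only $Lb+L$ true one-hot features suffice, for all candidates simultaneously.

The proofs are in Appendices B and C.

## 5 Discussion and Future Works

Margin and reachability are unnecessary for learning Factored Block MDPs, and an unknown grouping has a quasi-polynomial price. Three limitations remain. Our result is statistical, since SPLICE enumerates $\Phi$. We have not optimized the fixed polynomial or the rate $\varepsilon^{-4}$. Finally, for $2<S<K$ the leading terms in Corollary 4.3 need not agree; for Factored Block MDPs they differ by a factor $O(L)$.

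## A Additional Notations

**Parameters.** Each candidate has $\Lambda=HMKA$ slots. Each pair of candidates has at most $\Gamma=M^2K^2A$ cells per step. Set
$$D=AMK^L(MK)^{Lb},\qquad T=\lceil8(\Lambda+\log|\Phi|)\rceil,\qquad\ell=\lceil8\log(2T/\delta)\rceil,$$
$$\alpha=\frac{\varepsilon}{48H^2},\qquad\gamma=\frac\alpha D,\qquad\tau=\frac{\alpha\gamma}{2A\Gamma},\qquad\xi=\frac\alpha\Gamma,\qquad\eta=\frac{\xi}{14M^2K}.$$
For a large absolute constant $C_0$, set
$$\iota=\Lambda+M^2\log(n+1)+\log(|\Phi|T/\delta),\qquad\beta=C_0M\sqrt\iota,\qquad n_0=\lceil\beta^2/\eta^2\rceil.$$
Let $n$ be the least positive integer with $n\ge2n_0/\tau$. It exists because $n_0$ grows logarithmically in $n$.

**Distributions.** Within a round, let $\nu_h$ be the law of $(x_h,a_h)$ when $\phi\sim\omega$ and $\pi^\phi$ is followed. Let $\rho_h$ be the same law with a uniform action at step $h$. Then $\rho_h$ is the sampling law of $\mathcal D_h$, and $\nu_h\le A\rho_h$.

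Put $\bar v^\phi=\mathbb E_{d_1}V_1^\phi$. Call $\phi$ *accurate* if $\bar v^\phi-v^{\pi^\phi}\le\varepsilon/8$. This property is determined at the start of the round.

**Kronecker features.** Write $B_i,Z_i,u_i$ for the components of $\phi^\star$. A function on a product set has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates.

Let $\mathcal V$ be the span of all functions of $(x,a)$ that depend only on $a$ and $(u_l(x))_{l\in Z_i\cup G}$, for some $i\in[M]$ and some $G\subseteq[M]$ with $|G|\le Lb$. Each such function is linear in a Kronecker product of one-hot encodings of the action and of at most $L+Lb$ true contexts. Listing $G$ as an $Lb$-tuple gives $\dim\mathcal V\le D$. The space $\mathcal V$ depends only on $\phi^\star$.

## B Analysis of SPLICE

### B.1 High Probability Events

Let $\mathcal E$ be the event that the following hold in every round with $\phi^\star\in\Phi_t$, for all $h$ and all $\phi\in\Phi_t$.

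- $\mathcal E_1$: $\phi^\star$ passes (T1) and (T2).
- $\mathcal E_2$: $|(\hat P_h^{\phi^\star}-P_h)f(x,a)|\le\eta$ for all $f\in\mathcal F_h(\phi,\phi^\star)$, whenever the $M$ true bins of $(x,a)$ are heavy.
- $\mathcal E_3$: $|(\tilde P_h^{\phi^\star}-P_h)V(x,a)|\le H\eta$ wherever $\tilde P_h^{\phi^\star}$ is defined, both for $V=V^{\phi^\star}_{h+1}$ and for the optimal value function $V=V^\star_{h+1}$.
- $\mathcal E_4$: every light cell $E$ of $(\phi,\phi^\star)$ has $\rho_h(E)\le\tau$.
- $\mathcal E_5$: all estimates in the Evaluate step have error at most $\varepsilon/16$.
- $\mathcal E_6$: if the accurate candidates have $\omega$-mass at least $1/4$, then one of the $\ell$ drawn candidates is accurate and has $\bar v^\phi\ge v^\circ$. Here $v^\circ$ is the smallest median of $\bar v^\phi$ under $\omega$ conditioned on accuracy.

**Lemma B.1.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* We use McDiarmid's inequality: a function of independent variables with bounded differences $c_l$ deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum_lc_l^2)$.

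There are at most $(2+M^2K^2)(n+1)^{M^2}$ ways to specify a discriminator of a pair. There are $K^M$ context vectors and $2^\Lambda$ sets of slots. So every union bound below has $e^{O(\iota)}$ terms.

Condition on the earlier rounds and on all $(x_k,a_k)$ in $\mathcal D_h$. This fixes $\mathcal F_h$, the bins and the cells. The blocks $y_{k,i}=x_k'[B_i]$ are then independent, with laws $q_{h,i}(\cdot\mid u_i(x_k),a_k)$.

*Event $\mathcal E_2$.* Choose one sample from each true bin of $(x,a)$ and splice their blocks. The result has law exactly $P_h(\cdot\mid x,a)$, even if some chosen indices coincide. Thus $\hat P_h^{\phi^\star}f(x,a)$ is unbiased. Changing a block in a bin of size $N$ changes this quantity by at most $1/N$, so $\sum c_l^2\le M/n_0$. Each inequality fails with probability at most $2e^{-2\beta^2/M}$.

*Event $\mathcal E_1$.* Fix a cell $E$ with $n(E)\ge1$. For a fixed $g:\mathcal X\to[0,1]$, let $\Delta_g(y)$ be the sum in (T1) for $\phi^\star$. It has mean zero, by the unbiasedness just shown. Let $I$ be the bin of factor $i$ that contains sample $k$. Changing $y_{k,i}$ changes $\Delta_g$ by at most
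$$c_{k,i}=\mathbf 1\{k\in E\}+\frac{n(E\cap I)}{n(I)}\le2.$$
Summing over the nonempty bins $I$ of each factor,
$$\sum_{k,i}c_{k,i}^2\le2Mn(E)+2\sum_i\sum_I\frac{n(E\cap I)^2}{n(I)}\le4Mn(E).$$
Hence $|\Delta_g|\le\frac\beta2\sqrt{n(E)}$ except with probability $2e^{-\beta^2/(8M)}$.

Discriminators depend on the data, so we add a sample-compression step. Fix the underlying function, the frozen pieces and their indices. Each piece of $(\phi,\phi^\star)$ lies in one true block, so $g$ is determined by at most $M^2$ specified entries of $y$. Replace these entries by independent copies to obtain $y'$. Then $y'$ has the law of $y$ and is independent of $g$, so the bound above applies to $\Delta_g(y')$. Also $|\Delta_g(y)-\Delta_g(y')|\le2M^2\le\beta/2$. This proves (T1).

For (T2), take a heavy bin $I=(i,u,a)$ and a discriminator $g$ with free set inside $B_i$. The same argument applies to $\sum_{k\in I}\big(g(x_k')-q_{h,i}(g\mid u,a)\big)$ and gives
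$$|\hat q^{\phi^\star}_{i,u,a}(g)-q_{h,i}(g\mid u,a)|\le\beta/\sqrt{n_0}\le\eta.$$
The vectors $(q_{h,i}(g\mid u,a))_g$ for $u\in[K]$ lie in the convex hull of $S$ vectors. So (T2) holds.

*Event $\mathcal E_3$.* Before the run, draw for each slot of $\phi^\star$ an independent list of $n_0$ i.i.d. blocks from its true law. Which blocks of $\mathcal D_h$ enter a slot is decided by the past and by the pairs $(x_k,a_k)$. We may therefore supply those blocks from the slot's list without changing the law of the run.

For each fixed set of filled slots, the function $V_{h+1}$ produced by (1) depends only on lists of steps after $h$. It is thus independent of the lists of step $h$, as is $V^\star_{h+1}$. Apply the argument for $\mathcal E_2$ and take a union bound over all sets of slots.

*Remaining events.* If $\rho_h(E)>\tau$, the expected count of $E$ exceeds $2n_0$. By Chernoff's bound, $E$ is then light with probability at most $e^{-n_0/4}$. By Hoeffding's inequality, each estimate in $\mathcal E_5$ has error at most $H\eta\le\varepsilon/16$ except with probability $2e^{-2\beta^2}$. For large $C_0$, the events $\mathcal E_1,\dots,\mathcal E_5$ therefore fail with total probability at most $\delta/2$.

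In $\mathcal E_6$, each draw succeeds with probability at least $1/8$. That event fails with probability at most $Te^{-\ell/8}\le\delta/2$. ∎

### B.2 Statistical Guarantees

Throughout this subsection, assume $\mathcal E$ and fix a round with $\phi^\star\in\Phi_t$.

**Lemma B.2 (Optimism).** The candidate $\phi^\star$ passes (T1)–(T3), and $\bar v^{\phi^\star}\ge v^\star-\varepsilon/48$.

*Proof.* Event $\mathcal E_1$ gives (T1) and (T2), and $\mathcal E_2,\mathcal E_3$ give (T3). In the second case of (1) we have $Q_h^{\phi^\star}\ge Q_h^\star$. In the first case we use $\mathcal E_3$ for $V_{h+1}^\star$. Backward induction then gives $V_h^{\phi^\star}\ge V_h^\star-(H-h+1)H\eta$. Finally, $H^2\eta\le\varepsilon/48$. ∎

Now fix any $\phi\in\Phi_t$ that passes (T1)–(T3). Write $C_j,Y_j,w_j$ for its blocks, parent sets and context maps, and put $W_{ij}=B_i\cap C_j$. A pair $(x,a)$ is *covered* at step $h$ if all $M^2$ cells of $(\phi,\phi^\star)$ containing it are heavy. Its bins under both representations are then heavy too.

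Fix $h$ and $a$. Abbreviate $\mu_{i,u}=\hat q^{\phi^\star}_{i,u,a}$ and $\lambda_{j,w}=\hat q^\phi_{j,w,a}$. Let $\mu_{i,u}^j$ and $\lambda_{j,w}^i$ be their marginals on $W_{ij}$, and define
$$\Pi_x=\bigotimes_{i,j}\mu^j_{i,u_i(x)}.$$

For a signed measure $\sigma$ on a union of pieces $U$, let $\|\sigma\|$ be the maximum of $|\sigma(g)|$ over discriminators of $(\phi,\phi^\star)$ with free set inside $U$. Call a probability measure *data-supported* if, under it, each piece $W$ takes only values $x_k'[W]$. For data-supported $\sigma_l,\sigma_l'$ on disjoint unions of pieces $U_l$,
$$\Big\|\bigotimes_l\sigma_l-\bigotimes_l\sigma_l'\Big\|\le\sum_l\|\sigma_l-\sigma_l'\|.\tag{2}$$
To see this, change one factor at a time and condition on the others. The conditioning freezes further pieces to data values, so it turns a discriminator into another discriminator.

**Lemma B.3 (Common refinement).**

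(a) If the cell $(i,u;j,w;a)$ is heavy, then $\|\mu_{i,u}^j-\lambda_{j,w}^i\|\le2\eta$.

(b) If $(x,a)$ is covered and $f\in\mathcal F_h(\phi,\phi^\star)$, then
$$|P_hf(x,a)-\Pi_xf|\le4M^2\sqrt K\eta,\qquad|(P_h-\hat P_h^\phi)f(x,a)|\le9M^2\sqrt K\eta.$$

*Proof.* Let $n_{ij}(u,w)\ge1$ be the count of the cell, and let $g$ have free set inside $W_{ij}$. On this cell, $\hat P_h^{\phi^\star}g$ is the constant $\mu_{i,u}^j(g)$, and $\hat P_h^\phi g$ is the constant $\lambda_{j,w}^i(g)$. Applying (T1) to both representations gives
$$\|\mu_{i,u}^j-\lambda_{j,w}^i\|\le2\beta/\sqrt{n_{ij}(u,w)}.\tag{3}$$
This proves (a).

Next let $I=(i,u,a)$ be a true bin with $N\ge n_0$ samples, and let $g$ have free set inside $B_i$. Then $\mu_{i,u}(g)=N^{-1}\sum_{k\in I}g(x_k')$. The bin is a disjoint union of $K$ cells. Summing (T1) for $\phi$ over them and using Cauchy–Schwarz,
$$\Big\|\mu_{i,u}-\frac1N\sum_{k\in I}\bigotimes_j\lambda^i_{j,w_j(x_k)}\Big\|\le\beta\sqrt{K/N}.$$
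By (2) and (3),
$$\frac1N\sum_{k\in I}\Big\|\bigotimes_j\lambda^i_{j,w_j(x_k)}-\bigotimes_j\mu_{i,u}^j\Big\|\le\frac{2\beta}N\sum_j\sum_w\sqrt{n_{ij}(u,w)}\le2M\beta\sqrt{K/N}.$$
Therefore $\|\mu_{i,u}-\bigotimes_j\mu_{i,u}^j\|\le3M\sqrt K\eta$. Exchanging the two representations gives $\|\lambda_{j,w}-\bigotimes_i\lambda^i_{j,w}\|\le3M\sqrt K\eta$ for heavy bins of $\phi$.

At a covered pair, (2) now gives three bounds:

- $\hat P_h^{\phi^\star}(\cdot\mid x,a)$ is within $3M^2\sqrt K\eta$ of $\Pi_x$;
- $\Pi_x$ is within $2M^2\eta$ of $\bigotimes_{i,j}\lambda^i_{j,w_j(x)}$, by (a);
- this last product is within $3M^2\sqrt K\eta$ of $\hat P_h^\phi(\cdot\mid x,a)$.

Together with $\mathcal E_2$, these prove (b). ∎

The next lemma handles a candidate block that meets many true blocks.

**Lemma B.4 (Low-degree selectors).** Let $(x,a)$ be covered and let $j\in[M]$. There is a function $p_j$ of degree at most $b$ in the true contexts, with $p_j(x)=1$, such that every covered $(\tilde x,a)$ with $p_j(\tilde x)\ne0$ satisfies
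$$\|\mu^j_{i,u_i(x)}-\mu^j_{i,u_i(\tilde x)}\|\le6K\eta\quad\text{for all }i.$$

*Proof.* We give one construction for each possible value of $b$.

*Degree $\lfloor\log_2K\rfloor$.* For each $i$, form a bipartite graph between the $K$ values of $u_i$ and the $K$ values of $w_j$. Join $u$ to $w$ when the cell $(i,u;j,w;a)$ is heavy. Let $c_i(u)$ be the connected component of $u$, and define the signature
$$c(\tilde x)=\big(c_i(u_i(\tilde x))\big)_{i\in[M]}.$$
If $(\tilde x,a)$ is covered, then $u_i(\tilde x)$ is adjacent to $w_j(\tilde x)$ in every one of these graphs. The whole signature is then determined by $w_j(\tilde x)$. So covered pairs with action $a$ have at most $K$ signatures.

By Lemma D.1, some function of degree at most $\lfloor\log_2K\rfloor$ equals one at $c(x)$ and zero at the other such signatures. Compose it with $c$. This does not raise the degree, because coordinate $i$ of $c$ depends only on $u_i$. If the result is nonzero at a covered $(\tilde x,a)$, then for every $i$ the vertices $u_i(x)$ and $u_i(\tilde x)$ are joined by a path of at most $2K$ edges. Each edge costs $2\eta$ by Lemma B.3(a).

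*Degree $S-1$.* Let $\mathcal G$ be the set of discriminators whose free set is one of the pieces $W_{1j},\dots,W_{Mj}$. For each heavy bin $(j,w,a)$, put $\zeta_w=(\lambda_{j,w}(g))_{g\in\mathcal G}$. By (T2), there are vectors $\zeta_w'$ with $\|\zeta_w-\zeta'_w\|_\infty\le\eta$ whose differences lie in a subspace $U$ of dimension $d\le S-1$. Apply Lemma D.2 to $U$ to obtain coordinates $g_1,\dots,g_d$. Let $W_{i_lj}$ be the free set of $g_l$, and define
$$p_j(\tilde x)=\prod_{l=1}^d\mathbf 1\{u_{i_l}(\tilde x)=u_{i_l}(x)\}.$$

Suppose $(\tilde x,a)$ is covered and $p_j(\tilde x)\ne0$. Put $w=w_j(x)$ and $\tilde w=w_j(\tilde x)$. By Lemma B.3(a), both $\zeta_w(g_l)$ and $\zeta_{\tilde w}(g_l)$ are within $2\eta$ of $\mu^j_{i_l,u_{i_l}(x)}(g_l)$. Hence $|\zeta'_w(g_l)-\zeta'_{\tilde w}(g_l)|\le6\eta$ for every $l$. Lemma D.2 gives $\|\zeta_w-\zeta_{\tilde w}\|_\infty\le(6d+2)\eta$. Two more uses of Lemma B.3(a) bound the required distance by $(6d+6)\eta\le6K\eta$.

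*Known blocks.* Here $C_j$ equals a single true block $B_i$, and its other pieces are empty. Take $p_j(\tilde x)=\mathbf 1\{u_i(\tilde x)=u_i(x)\}$. ∎

Call $(x,a)$ *isolated* at step $h$ if some $p\in\mathcal V$ has $p(x,a)\ne0$ and $\nu_h(p\ne0)\le\gamma$. This notion does not involve the fixed candidate $\phi$. By Lemma D.3,
$$\nu_h(\text{isolated})\le D\gamma=\alpha.\tag{4}$$
Every uncovered pair lies in one of at most $\Gamma$ light cells. So $\mathcal E_4$ gives
$$\nu_h(\text{uncovered})\le A\rho_h(\text{uncovered})\le A\Gamma\tau\le\gamma/2.\tag{5}$$

**Lemma B.5 (One-step back inequality for an unknown grouping).** Let $h<H$, and let $(x,a)$ be covered and not isolated at step $h$. Then
$$\Pr_{x'\sim P_h(\cdot\mid x,a)}\big(\exists a':(x',a')\text{ is uncovered at step }h+1\big)\le2\alpha.$$

*Proof.* Fix a light cell $E=(i_0,u;j_0,w;a')$ of step $h+1$, and put
$$f=\mathbf 1\{u_{i_0}(\cdot)=u,\ w_{j_0}(\cdot)=w\}\in\mathcal F_h(\phi,\phi^\star).$$
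This function depends only on the pieces $W_{ij}$ with $i\in Z_{i_0}$ or $j\in Y_{j_0}$. With the selectors of Lemma B.4, define
$$p(\tilde x,\tilde a)=\mathbf 1\{\tilde a=a\}\prod_{i\in Z_{i_0}}\mathbf 1\{u_i(\tilde x)=u_i(x)\}\prod_{j\in Y_{j_0}}p_j(\tilde x).$$
The last product has degree at most $Lb$, so $p\in\mathcal V$. Also $p(x,a)=1$. Since $(x,a)$ is not isolated, $\nu_h(p\ne0)>\gamma$. By (5), the covered pairs with $p\ne0$ have $\nu_h$-mass at least $\gamma/2$.

Take any such pair $(\tilde x,a)$. The factors of $\Pi_x$ and $\Pi_{\tilde x}$ coincide on pieces with $i\in Z_{i_0}$. They are within $6K\eta$ on pieces with $j\in Y_{j_0}$. The other pieces do not affect $f$. Thus (2) gives $|\Pi_xf-\Pi_{\tilde x}f|\le6M^2K\eta$. By Lemma B.3(b),
$$|P_hf(x,a)-P_hf(\tilde x,a)|\le14M^2K\eta=\xi.$$
Since $E$ is light and $f\ge0$,
$$\tau\ge\rho_{h+1}(E)=\frac1A\mathbb E_{\nu_h}[P_hf]\ge\frac{\gamma}{2A}\big(P_hf(x,a)-\xi\big).$$
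Therefore $P_hf(x,a)\le\xi+2A\tau/\gamma=2\alpha/\Gamma$. Sum over the at most $\Gamma$ light cells. ∎

Call a candidate *stable* if it passes (T1)–(T3) and fills no slot in this round. Define
$$\chi(\phi)=\sum_{h=1}^H\Pr{}^{\pi^\phi}\big((x_h,a_h)\text{ is isolated}\big).$$

**Lemma B.6 (Accuracy).** Every stable $\phi$ with $\chi(\phi)\le2H\alpha$ is accurate.

*Proof.* Run $\pi^\phi$. Let $h^\dagger$ be the first step with an uncovered pair, or $H+1$ if there is none. The law of $x_1$ is the same under every policy, so (5) gives $\Pr(h^\dagger=1)\le A\rho_1(\text{uncovered})\le\gamma/2$. If $2\le h^\dagger\le H$, the preceding pair is covered. Either that pair is isolated or Lemma B.5 applies to it. Hence
$$\Pr(h^\dagger\le H)\le\gamma/2+\chi(\phi)+2H\alpha\le5H\alpha.$$

At a covered pair, all bins of $\phi$ are heavy. By stability, their slots were already filled. Then (T3) and Lemma B.3(b) give
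$$Q_h^\phi(x,a)\le r_h(x,a)+P_hV_{h+1}^\phi(x,a)+H\xi.$$
Telescope this inequality along the greedy trajectory up to $h^\dagger$. Rewards are nonnegative and $V^\phi\le H$, so
$$\bar v^\phi-v^{\pi^\phi}\le H^2\xi+H\Pr(h^\dagger\le H)\le6H^2\alpha=\varepsilon/8.\qquad∎$$

**Lemma B.7 (Progress).** Let $\Omega_t=\sum_{\phi\in\Phi_t}2^{e(\phi)}$ at the start of round $t$. Then $\Omega_{t+1}\le\frac78\Omega_t$.

*Proof.* An unstable candidate is either removed or loses at least half its weight. So the claim holds if the unstable candidates have $\omega$-mass at least $1/4$.

Suppose they do not. By (4), $\mathbb E_{\phi\sim\omega}\chi(\phi)=\sum_h\nu_h(\text{isolated})\le H\alpha$. By Markov's inequality, the candidates with $\chi(\phi)\le2H\alpha$ have mass at least $1/2$. Lemma B.6 then shows that the accurate candidates have mass at least $1/4$.

By $\mathcal E_5$ and $\mathcal E_6$, the Evaluate step ends with $\hat v\ge v^\circ-\varepsilon/8-\varepsilon/16$. Every candidate with $\bar v^\phi\le v^\circ$ therefore satisfies
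$$\tilde v^\phi\le v^\circ+\varepsilon/16\le\hat v+\varepsilon/4$$
and is removed. These candidates have mass at least $1/8$. ∎

**Proof of Theorem 4.1.** Assume $\mathcal E$. If $\phi^\star$ survived all $T$ rounds, Lemma B.7 would give
$$1\le\Omega_{T+1}\le e^{-T/8}\,2^\Lambda|\Phi|<1.$$
So $\phi^\star$ is removed in some round. It passes the tests by Lemma B.2, so in that round
$$\hat v\ge\tilde v^{\phi^\star}-\varepsilon/4\ge v^\star-\varepsilon/48-\varepsilon/16-\varepsilon/4.$$
The value $\hat v$ never decreases. The Hoeffding bound for $\mathcal E_5$ does not use $\phi^\star\in\Phi_t$, so we include the estimates of all $T$ rounds in the union bound of Lemma B.1. The returned policy then has $v^{\hat\pi}\ge\hat v-\varepsilon/16\ge v^\star-\varepsilon$.

The algorithm uses at most $T(Hn+(\ell+1)n_0)$ episodes. The parameter choices give
$$n_0=O\big(M^{10}K^6A^2\iota/\alpha^2\big),\qquad n=O\big(DM^{12}K^8A^4\iota/\alpha^4\big).$$
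Both $T$ and $\iota$ are $\tilde O(HM^2KA+\log|\Phi|)$, and $D\le AM(MK^2)^{Lb}$. Substituting proves the bound. ∎

## C Analysis of the Lower Bounds

**Proof of Theorem 4.2.** The observation consists of $m_0=M-1-L+\kappa$ binary switches and one binary lamp. All start at zero. Action $a\in[m_0]$ turns on switch $a$, which then stays on. An instance is indexed by a set $G$ of $\kappa$ switches. The lamp is on at step $\kappa+2$ exactly when all switches of $G$ were on at step $\kappa+1$, and it is off at every other step. The only reward is the value of the lamp at step $H=\kappa+2$. Thus $v^\star=1$.

To factor this instance, split $G$ in increasing order into $L$ blocks of $\lfloor\log_2S\rfloor$ switches. Make each other atom its own block. This gives $L+(m_0-\kappa)+1=M$ blocks. The latent value of a block is its content, so there are at most $S$ values and the emissions are deterministic.

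A block of switches is its own only parent, and its context is its content. The lamp has the $L$ blocks of $G$ as parents, and its context records whether they are all fully on. The class of these representations has size $\binom{m_0}\kappa\le(2M)^\kappa$.

The lamp lights only if the first $\kappa$ actions form the set $G$. Otherwise the episode is the same as in a null environment whose lamp never lights. Run a learner for $N$ episodes, and then run its output policy once. Couple this experiment with the same experiment in the null environment. The two agree until the null run first tries $G$, and the null run tries at most $N+1$ sets.

For uniformly random $G$, the last episode therefore has expected reward at most $(N+1)/\binom{m_0}\kappa$. A $(1/8,1/3)$-PAC learner achieves at least $\frac23\cdot\frac78>\frac12$. Since $m_0\ge M-1$, the claim follows. ∎

**Proof of Proposition 4.4.** Use $m$ bits and a lamp. Choose $B\subseteq[m]$ uniformly. The blocks are $B$, its complement in $[m]$, and the lamp, each decoded by parity. At every step the bits are fresh and uniform, so each block of bits is uniform given its parity. The lamp lights only at step 2, and does so exactly when $a_1\in\{0,1\}$ equals the parity of $x_1[B]$. The reward is the lamp.

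After $N$ episodes, the posterior of the indicator vector of $B$ is uniform on the solutions of $N$ linear equations over $\mathbb F_2$. A fresh bit vector lies outside the span of their coefficient vectors with probability at least $1-2^{N-m}$. Its parity on $B$ is then conditionally uniform. So the output policy has expected return at most $\frac12+2^{N-m-1}$. The PAC requirement makes this at least $7/12$, which forces $N\ge m-3$. ∎

## D Auxiliary Lemmas

The first two lemmas are standard, and we include their proofs for completeness.

**Lemma D.1 (Interpolation).** Let $\Sigma$ be a nonempty finite subset of a product set. Every $f:\Sigma\to\mathbb R$ agrees on $\Sigma$ with a function of degree at most $\lfloor\log_2|\Sigma|\rfloor$.

*Proof.* Induct on $|\Sigma|$. A constant suffices for one point. Otherwise some coordinate $i$ is nonconstant on $\Sigma$. It has a value $c$ for which $\Sigma_1=\{s\in\Sigma:s_i=c\}$ is nonempty and has size at most $|\Sigma|/2$. Let $p_0$ interpolate $f$ on $\Sigma\setminus\Sigma_1$, and let $p_1$ interpolate $f-p_0$ on $\Sigma_1$. Then $p_0+\mathbf 1\{s_i=c\}p_1$ interpolates $f$ and has the required degree. ∎

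**Lemma D.2 (Barycentric spanner; Awerbuch and Kleinberg, 2008).** Let $U\subseteq\mathbb R^{\mathcal G}$ be a subspace of dimension $d$, with $\mathcal G$ finite. There are coordinates $g_1,\dots,g_d$ such that $\|\zeta\|_\infty\le\sum_l|\zeta(g_l)|$ for all $\zeta\in U$.

*Proof.* The case $d=0$ is trivial. Otherwise write a basis of $U$ as the columns of a matrix, and choose $d$ rows with the largest absolute determinant. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. ∎

The last lemma plays the role of the trace bound on elliptical bonuses in Ni et al. (2022). It needs no bound on the coefficients of the functions involved.

**Lemma D.3 (Mass of isolated points).** Let $\mathcal V$ be a space of functions of dimension at most $D$, and let $\nu$ be a probability measure. The union of the sets $\{p\ne0\}$, over all $p\in\mathcal V$ with $\nu(p\ne0)\le\gamma$, has mass at most $D\gamma$.

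*Proof.* Choose from these functions a basis of their span. It has at most $D$ members. Wherever one of the functions is nonzero, some basis member is nonzero. So the union equals a union of at most $D$ sets, each of mass at most $\gamma$. ∎
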